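\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathcal E}
\newcommand{\MM}{\mathcal M}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hardness of Learning Perturbed Mixtures of Spherical Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of $k$ identity covariance Gaussians in $\R^d$ can be learned in time polynomial in $d$ and $k$ when the samples follow the model exactly. We show that, under standard hardness assumptions, no such algorithm survives a constant perturbation in total variation, however small the constant is. This holds even if the output is allowed error $0.99$.

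If learning sparse parities with noise is hard, there is no algorithm with running time $f(k)\,d^{O(1)}$, even when the means are separated by an arbitrarily large multiple of $\sqrt{\log k}$. For mixtures without separation, a polynomial time algorithm would solve learning with errors in dimension $\ell$ in time $\exp(\tilde O(\ell^{3/4}))$. The main tool for the separated case is a recursive construction that hides a code of arbitrarily low rate and large distance among uniformly random symbols.

We also prove an unconditional bound. For $k$ orthogonal means of length $C\sqrt{\log k}$, a fraction $k^{-1/2+\delta}$ of added outliers raises the statistical query complexity to $k^{\Omega(\log k)}$. Thus hidden basis recovery, the simplest case of the problem, is already hard.
\end{abstract}

\section{Introduction}

The mixture of spherical Gaussians is the basic model of clustered data in high dimension. It is a distribution of the form
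\begin{equation}\label{eq:mix}
M=\sum_i w_i\,N(\mu_i,I_d),
\end{equation}
with at most $k$ components, and the task is to recover its density or its means from samples. Two things are asked of an algorithm for this task:
\begin{enumerate}
\item (efficiency) it should run in time polynomial in both $d$ and $k$, and
\item (stability) it should still work when the data come from a distribution which is only close to some $M$.
\end{enumerate}

Belkin, Rademacher and Voss \cite{BRV} pursued both goals through hidden basis recovery. Following Hsu and Kakade \cite{HK}, they express the means of a mixture with $k=d$ through the eigenvectors of an orthogonally decomposable function. They prove that gradient iteration finds these eigenvectors under an arbitrary perturbation of inverse polynomial size.

Each goal has since been reached separately. For exact samples, polynomial time algorithms handle nearly optimal separation \cite{LL,DK}, and density estimation now needs no separation at all \cite{DD}. For perturbed samples, the methods of \cite{HL,KSS,DKS18} handle separation of order $\sqrt{\log k}$, but in quasi-polynomial time. Any algorithm that uses $m$ samples tolerates a perturbation much smaller than $1/m$. The question is whether an efficient algorithm can tolerate a fixed perturbation, say one part in a thousand, as is possible for a single Gaussian \cite{DKKLMS}.

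In this paper we give a negative answer, conditional on the hardness of either noisy sparse parity or learning with errors. To our knowledge these are the first reductions from standard assumptions that rule out even weak robust learning of \eqref{eq:mix}. The known reductions for Gaussian mixtures \cite{BRST,GVV} use components that are very thin in a hidden direction, and such components are far from spherical.

We start from the observation that the average of the $q$ Gaussians $N(se_a,I_q)$ is nearly $N(0,I_q)$ when $s$ is somewhat below $\sqrt{2\log q}$. A small perturbation makes the average exact. This gives a channel that turns uniform symbols into Gaussian noise, and turns codewords into a perturbed spherical mixture. It remains to hide a code among uniform symbols. One noisy parity check gives a code of rate close to $1$, which is enough for density estimation. Separated means require rate close to $0$, and so many overlapping checks. We obtain these from single checks by a recursion whose security proof plants decoy codes and later removes them.

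The table compares the exact and perturbed problems.

\begin{center}\small
\begin{tabular}{llll}
\toprule
Means & Exact samples & Perturbed samples & Source of hardness\\
\midrule
Separation $C\sqrt{\log k}$ & polynomial & no $f(k)\,d^{O(1)}$ algorithm & sparse parity\\
Arbitrary & polynomial & no polynomial algorithm & learning with errors\\
Orthogonal, $k=d$ & polynomial & $k^{\Omega(\log k)}$ & statistical queries\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Organization of the paper.}
Section~\ref{sec:main} defines the problem, states the results and relates them to earlier work. Section~\ref{sec:channel} constructs the channel and reduces testing to learning. Section~\ref{sec:code} constructs the hidden codes and treats separated mixtures. Section~\ref{sec:lwe} gives the reduction from learning with errors, and Section~\ref{sec:sq} treats orthogonal means.

\section{Problem description and the main results}\label{sec:main}

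We write $\gamma$ for the standard Gaussian measure and for its density. Logarithms are natural unless a base is shown. Let $\MM_d(k,\Delta)$ be the class of mixtures \eqref{eq:mix} with $w_i\ge 1/k$ for all $i$ and $\|\mu_i-\mu_j\|\ge\Delta$ for $i\ne j$.

\begin{defn}\label{def:learner}
A \emph{$(k,\Delta,\epsilon)$-learner} receives independent samples from a distribution $D$. Whenever $\tv(D,M)\le\epsilon$ for some $M\in\MM_d(k,\Delta)$, it must succeed with probability at least $2/3$. We consider two tasks.
\begin{enumerate}
\item (density) Output a procedure that evaluates a probability density $h$ with $\tv(h,M)\le0.99$.
\item (means) Output at most $k$ points such that the means within distance $\Delta/4$ of one of these points have total weight at least $0.01$.
\end{enumerate}
\end{defn}

The running time includes the time to evaluate $h$. As usual, we ignore the rounding of real numbers to polynomially many bits.

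In the \emph{$t$-sparse parity problem with noise $\eta$} there is an unknown set $T\subset[n]$ of size $t$. We must find it from samples $(z,\sum_{v\in T}z_v+e)$, where $z$ is uniform in $\F_2^n$ and $e$ is an independent Bernoulli$(\eta)$ bit.

\begin{assump}\label{ass:parity}
There is a rational $\eta\in(0,1/2)$ such that for every $A$ there is a $t$ for which no randomized algorithm solves $t$-sparse parity with noise $\eta$ in time $O(n^A)$.
\end{assump}

All known algorithms take time $n^{\Omega(t)}$ \cite{Val}. The problem is at least as hard as learning juntas under the uniform distribution, for a suitable noise rate \cite{FGKP}.

For \emph{learning with errors} in dimension $\ell$, let $p$ be the least prime above $\ell^2$ and let $\alpha=1/\ell$. A secret $\zeta\in\Z_p^\ell$ is drawn uniformly. A sample is $(B,\ip B\zeta/p+\alpha\xi \bmod 1)$, with $B$ uniform in $\Z_p^\ell$ and $\xi\sim N(0,1)$. The problem $\mathrm{LWE}_\ell$ is to distinguish such samples from uniform ones. Regev \cite{Reg} gave a quantum reduction to it from worst case lattice problems, and all known algorithms take time $2^{\Omega(\ell)}$.

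\subsection{Summary of the main results}

Separation of order $\sqrt{\log k}$ is the threshold at which polynomially many samples determine the means \cite{RV}. Our first result holds at any multiple of this threshold.

\begin{thm}[Separated mixtures]\label{thm:sep}
Suppose that Assumption~\ref{ass:parity} holds. For all $A,C\ge1$ there is $\delta>0$ with the following property. For every sufficiently large fixed $k$, no $(k,C\sqrt{\log k},k^{-\delta})$-learner, for either task, runs in time $O(d^A)$.
\end{thm}

Without separation we can rely on lattices instead.

\begin{thm}[Arbitrary mixtures]\label{thm:lwe}
Suppose that for some fixed $\epsilon>0$ there is an algorithm which, given $k$ and $d$, is a $(k,0,\epsilon)$-learner for the density and runs in time polynomial in $d$ and $k$. Then $\mathrm{LWE}_\ell$ can be solved in time $\Theta$ with advantage $1/\Theta$, where $\Theta=\exp(O(\ell^{3/4}\log^4\ell))$.
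\end{thm}

The last result is quantitative and needs no assumption. A \emph{statistical query} of tolerance $\tau$ is a function $\phi:\R^d\to[-1,1]$. It is answered by an arbitrary number within $\tau$ of $\E_D\phi$.

\begin{thm}[Orthogonal means]\label{thm:sq}
Fix $\delta\in(0,1/2)$, let $d=k$ be sufficiently large, and put $\epsilon=k^{-1/2+\delta}$. Let $12\log k\le R^2\le k^{1/4}$, and let $t$ be an integer with
\[
2\le t\le R^2,\qquad (25R^2/t)^t\le k^\delta .
\]
For each orthonormal basis $U=(u_1,\dots,u_k)$ there is a distribution $Q_U$ such that the following holds for
\[
M_U=\frac1k\sum_{i=1}^kN(Ru_i,I),\qquad D_U=(1-\epsilon)M_U+\epsilon Q_U .
\]
No algorithm making at most $2^{k^{1/8}}/10$ queries of tolerance $k^{-t/12}$ to $D_U$ solves either task for $M_U$, with $\Delta=\sqrt2R$, with probability $2/3$ for every $U$.
\end{thm}

We make four comments.
\begin{enumerate}
\item Theorem~\ref{thm:sep} excludes running time $f(k)\,d^{O(1)}$ for every function $f$, every fixed $\epsilon>0$ and every $C$. The obstruction is computational, since polynomially many samples suffice for robust density estimation \cite{Ash}.
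\item In Theorem~\ref{thm:sq} one can take $t$ of order $\log k/\log(R^2/\log k)$, provided $R$ is at most a small power of $k$. The constants depend on $\delta$. This gives $t=\Omega(\log k)$ for $R=C\sqrt{\log k}$, and $t=\Omega(1/\beta)$ for $R=k^\beta$. Up to constant factors, these are the numbers of moments used in \cite{HL,KSS,DKS18}.
\item All our perturbations are fixed before sampling, so the results also apply to an adversary who replaces samples after seeing them.
\item The perturbations in Theorems~\ref{thm:sep} and~\ref{thm:lwe} both add and remove mass. For perturbations that only add outliers we prove only the statistical query bound.
\end{enumerate}

\subsection{Connections to earlier work}

\paragraph{Robust estimation of mixtures.}
The algorithm of \cite{DKKLMS} for spherical mixtures has a fixed polynomial dependence on $d$, and error $\mathrm{poly}(k)\sqrt\epsilon$ up to logarithms. By Theorem~\ref{thm:sep}, some power of $k$ is necessary in any guarantee of this form. Arbitrary mixtures can be learned robustly when the exponent of $d$ may grow with $k$ \cite{BDJKKV}. The theorem shows that this growth is needed even for separated spherical components.

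\paragraph{Lower bounds for mixtures.}
Statistical query lower bounds are known for thin components \cite{DKS17}, and for separated components of unknown bounded covariance \cite{DKPZ}. For identity covariance, \cite{DKS17} shows that robust mean estimation loses a factor $\sqrt{\log(1/\epsilon)}$. The closest result to Theorem~\ref{thm:sq} is the bound of \cite{DKS18} for list-decodable mean estimation, where one Gaussian is hidden by a majority of outliers. Our outliers are a vanishing minority. We use the moment matching method of these papers, together with a moment bound for random directions in the manner of \cite{DKRS}.

\paragraph{Reductions.}
Sparse parity was embedded in Gaussian space by Klivans and Kothari \cite{KK} to study agnostic learning. Lemma~\ref{lem:channel} is an instance of Wyner's soft covering \cite{Wyn}, followed by a maximal coupling. Lemma~\ref{lem:lwe} adapts the reductions to binary and sparse secrets of Micciancio \cite{Mic} and of Gupte, Vafa and Vaikuntanathan \cite{GVV}. We include its proof because we need a homogeneous form.

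\section{Mixtures that average to a Gaussian}\label{sec:channel}

In this section we prove the two lemmas that connect codes with learners. The first gives the channel. We write $e_1,\dots,e_q$ for the standard basis of $\R^q$.

\begin{lem}\label{lem:channel}
Let $s,w>0$ satisfy $s^2/2=\log q-w$. There are distributions $K_1,\dots,K_q$ on $\R^q$, which can be sampled in expected time polynomial in $q$, such that
\[
\frac1q\sum_aK_a=\gamma,\qquad \tv\bigl(K_a,N(se_a,I)\bigr)\le e^{-w^2/(8s^2)}+e^{-w/4}\quad\text{for all }a.
\]
\end{lem}

\begin{proof}
Let $L_a(y)=e^{sy_a-s^2/2}$, let $Z=\frac1q\sum_aL_a$, and let $\tau=\E_\gamma(1-Z)_+$. To sample $K_a$, draw $Y\sim N(se_a,I)$ and keep it with probability $\min(1,1/Z(Y))$. Otherwise replace it by a sample from the density $(1-Z)_+\gamma/\tau$.

For uniform $a$, the kept samples have density $\min(Z,1)\gamma$. A replacement therefore has probability $\tau$, and the output has density $\min(Z,1)\gamma+(1-Z)_+\gamma=\gamma$. By symmetry the replacement probability is $\tau$ for each $a$. Drawing a replacement by rejection from $\gamma$ takes $1/\tau$ trials on average, so the overall expected number of trials is one.

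To bound $\tau$, let $Z'=\frac1q\sum_aL_a\mathbf 1[L_a\le qe^{-w/2}]\le Z$. Under $N(se_a,I)$ we have $\log L_a\sim N(s^2/2,s^2)$, so $1-\E_\gamma Z'\le e^{-w^2/(8s^2)}$. Under $\gamma$ the summands of $Z'$ are independent, so $\operatorname{Var}Z'\le e^{-w/2}$. The bound follows from $\tau\le\E_\gamma|1-Z'|$.
\end{proof}

Applied independently to each symbol, the channel $a\mapsto K_a$ maps the uniform distribution on $[q]^N$ exactly to the standard Gaussian on $\R^{Nq}$. Because this is exact, uniform symbols contribute no error however many there are.

The second lemma turns a learner into a test.

\begin{lem}\label{lem:test}
Let $M\in\MM_d(k,\Delta)$ and $\tv(D,M)\le\min(\epsilon,10^{-7})$. Suppose that one of the following holds.
\begin{enumerate}
\item The task is the density, and some set $E$ has $\gamma(E)\le10^{-7}$ and $M(E)\ge1-10^{-7}$.
\item All means have the same known length $R$, with $R^2\ge\max(\Delta^2/2,12\log k)$, and $k$ is sufficiently large.
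\end{enumerate}
Then a successful output determines an efficiently decidable set $S$ with $D(S)-\gamma(S)\ge0.008$. Consequently a $(k,\Delta,\epsilon)$-learner gives a test that accepts $D$ with probability at least $0.65$ and accepts $\gamma$ with probability at most $0.01$.
\end{lem}

\begin{proof}
In case 1 take $S=\{h>1000\gamma\}$. Then $\gamma(S)\le0.001$, and
\[
0.01\le\int\min(M,h)\le M(S)+1000\,\gamma(E)+M(E^c).
\]
This gives the stated gap.

In case 2, put $H_v=\{y:\ip y{v/\|v\|}\ge R/2\}$ for $v\ne0$. A union of at most $k$ such halfspaces has Gaussian measure at most $ke^{-R^2/8}\le k^{-1/2}$. If $\|v-\mu_i\|\le\Delta/4\le R/\sqrt8$, then $\ip{\mu_i}{v/\|v\|}\ge R\sqrt{7/8}$. So $N(\mu_i,I)$ gives $H_v$ probability $1-o(1)$ as $k\to\infty$. For the density, apply case 1 with $E=\bigcup_iH_{\mu_i}$. For the means, let $S$ be the union of $H_v$ over the nonzero listed points.

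The test runs the learner up to its time bound. It then uses a constant number of fresh samples to estimate the probability of $S$ under the input and under $\gamma$. It accepts if the difference exceeds $0.004$. When the input is $\gamma$, the true difference is zero whatever the learner returns.
\end{proof}

\section{Hiding a code of low rate}\label{sec:code}

In this section we prove Theorem~\ref{thm:sep}. The argument has three parts.

\paragraph{1. Merging lowers the rate (Section~\ref{sec:rate}).}
We join $t+1$ copies of a code by one noisy parity check on hashes of the copies. This multiplies the rate by a constant less than $1$. The relative distance stays bounded below however often the step is repeated.

\paragraph{2. Merging cannot be detected (Section~\ref{sec:hide}).}
A merge is invisible when the merged copies are hidden among many other copies. We plant these decoys one level at a time, make the final merge, and then remove them.

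\paragraph{3. Codewords become means (Section~\ref{sec:finish}).}
After the channel, squared distances between means are proportional to Hamming distances, while $\log k$ is proportional to the rate.

\medskip
Fix $t\ge1$ and $\eta\in(0,1/2)$. Let $\nu$ denote the law of a vector of $b$ independent Bernoulli$(\eta)$ bits, with $b$ clear from the context.

\begin{defn}
Let $P$ be a distribution on $[q]^r$. A \emph{labeling} of $P$ is a joint law $\Lambda$ of a pair $(x,a)$ in which $x\sim P$ and $a$ is uniform in $\F_2^b$.

The \emph{merge} of labelings $\Lambda_0,\dots,\Lambda_t$ is the following distribution on $[q]^{(t+1)r}$. Draw independent uniform $a_1,\dots,a_t$ and $e\sim\nu$, and put $a_0=a_1+\dots+a_t+e$. Draw each $x_i$ independently from $\Lambda_i(\cdot\mid a_i)$, and output $(x_0,\dots,x_t)$.

A \emph{tower} is a sequence $P_0,\dots,P_L$ in which $P_0$ is uniform on $[q]$ and each $P_j$ is a merge of labelings of $P_{j-1}$.
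\end{defn}

In a merge each pair $(x_i,a_i)$ has law $\Lambda_i$, and the joint law of all the pairs is
\begin{equation}\label{eq:joint}
2^b\,\nu(a_0+\dots+a_t)\prod_{i=0}^t\Lambda_i(x_i,a_i).
\end{equation}

\subsection{Rate and distance of the merged codes}\label{sec:rate}

Let $H_2$ be the binary entropy function in bits, and put
\[
\kappa=\frac{1-H_2(\eta)}2,\qquad\theta=1-\frac\kappa{t+1},\qquad r_j=(t+1)^j .
\]
Note that $\theta^jr_j\ge1$.

\begin{prop}\label{prop:code}
For every $j\ge0$ and $\sigma>0$ there is $c>0$ with the following property. For all sufficiently large $q$ there are a tower $P_0,\dots,P_j$ and a measure $\pi\le P_j$, with support $\CC$, such that:
\begin{enumerate}
\item $\pi$ has total mass at least $1-q^{-c}$.
\item $\pi(x)\le q^{-\theta^jr_j+\sigma}$ for all $x$.
\item For every $x\in\CC$ and $S\subset[r_j]$, at most $q^{\theta^j|S|+\sigma}$ words of $\CC$ agree with $x$ outside $S$.
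\item If $j\ge1$, distinct words of $\CC$ differ in more than $\kappa r_{j-1}/2$ positions.
\end{enumerate}
\end{prop}

\begin{proof}
For $j=0$ take $\pi=P_0$. Let $j\ge1$, and apply the statement for $j-1$ with
\[
\sigma'=\min(\sigma,\kappa/2)/(t+5).
\]
Write $P$, $\pi$, $\CC$ for the objects it provides, and put $r=r_{j-1}$ and $\rho=\theta^{j-1}$. We call a quantity \emph{small} if it is $O(q^{-c'})$ for some $c'>0$ independent of $q$.

Let $b=\lfloor\frac12\rho r\log_2q\rfloor$, so that $\frac12q^{\kappa\rho r}\le2^{(1-H_2(\eta))b}\le q^{\kappa\rho r}$. Define the set of typical noise vectors
\[
\EE=\{e:|\log_2\nu(e)+H_2(\eta)b|\le\sigma'\log_2q\}.
\]
By Hoeffding's inequality, $\nu(\EE^c)$ is small. For large $q$ we also have
\begin{equation}\label{eq:typical}
2^b\nu(e)\le q^{\kappa\rho r+\sigma'}\quad(e\in\EE),\qquad 2^{-b}|\EE|\le q^{-\kappa\rho r+2\sigma'}.
\end{equation}

\emph{The labelings.} Let $f_0,\dots,f_t:[q]^r\to\F_2^b$ be independent uniformly random functions. Let $\delta_i$ be the total variation distance from the law of $f_i(x)$, for $x\sim P$, to the uniform law. The normalization of $\pi$ is at small distance from $P$, and its atoms are at most $2q^{-\rho r+\sigma'}$. Since $2^b\le q^{\rho r/2}$ and $\sigma'<1/4$, Fact~\ref{fact:hash} shows that $\E\delta_i$ is small.

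A maximal coupling gives a labeling $\Lambda_i$ of $P$ in which $a=f_i(x)$ except with probability $\delta_i$. Let $P_j$ be the merge of these labelings.

\emph{The good part of $P_j$.} While sampling the merge, mark each $x_i$ independently with probability $\pi(x_i)/P(x_i)$. Call the sample \emph{good} if $e\in\EE$ and, for every $i$, the word $x_i$ is marked and $a_i=f_i(x_i)$. Let $\pi'(x)$ be the probability of a good sample with output $x$. By a union bound, the expectation over the $f_i$ of the missing mass of $\pi'$ is small.

Put $F(x)=\sum_if_i(x_i)$. The measure $\pi'$ is supported on
\[
\CC'=\{x\in\CC^{t+1}:F(x)\in\EE\},
\]
and by \eqref{eq:joint},
\[
\pi'(x)\le W(x):=2^b\nu(F(x))\prod_i\pi(x_i).
\]
For $x\in\CC'$, \eqref{eq:typical} and the induction hypothesis give
\[
\pi'(x)\le q^{-(t+1-\kappa)\rho r+(t+2)\sigma'}\le q^{-\theta^jr_j+\sigma}.
\]
This is part 2.

\emph{Removing words with many neighbors.} For $x\in\CC^{t+1}$ and $S\subset[r_j]$, let $n_S(x)$ count the words of $\CC'\setminus\{x\}$ that agree with $x$ outside $S$. By the induction hypothesis there are at most $q^{\rho|S|+(t+1)\sigma'}$ candidates in $\CC^{t+1}$. For $x'\ne x$, the values $F(x)$ and $F(x')$ are independent and uniform. Since $\E[2^b\nu(F(x))]=1$, \eqref{eq:typical} gives
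\[
\E\sum_xW(x)\,n_S(x)\le q^{\rho(|S|-\kappa r)+(t+3)\sigma'}.
\]
Delete from $\pi'$ every word that violates, for some $S$, the bound
\begin{equation}\label{eq:neighbors}
n_S(x)\le q^{\rho(|S|-\kappa r)+(t+4)\sigma'}.
\end{equation}
By Markov's inequality the expected deleted mass is at most $2^{r_j}q^{-\sigma'}$, which is small. We can therefore fix $f_0,\dots,f_t$ so that the remaining measure satisfies part 1.

Since $|S|\le(t+1)r$, we have $\rho(|S|-\kappa r)\le\theta^j|S|$. As $(t+4)\sigma'<\sigma$, \eqref{eq:neighbors} gives $1+n_S(x)\le q^{\theta^j|S|+\sigma}$ for large $q$. This is part 3.

Finally, if $|S|\le\kappa r/2$, the exponent in \eqref{eq:neighbors} is at most $-\kappa/2+(t+4)\sigma'<0$. Hence $n_S(x)=0$, which is part 4.
\end{proof}

\subsection{Pseudorandomness of a hidden tower}\label{sec:hide}

To \emph{hide} $P_L$ among $N$ sites, we choose once a uniformly random injection $[r_L]\to[N]$. Each sample then carries a fresh draw from $P_L$ at the chosen sites, and independent uniform symbols elsewhere.

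\begin{prop}\label{prop:hide}
Fix $q$ and a tower $P_0,\dots,P_L$ with $L\ge1$. Suppose that a test running in time $O(N^A)$ distinguishes samples of $P_L$ hidden among $N$ sites from uniform samples, with advantage at least $1/2$, for all large $N$. Then $t$-sparse parity with noise $\eta$ on $n$ variables can be solved in time $O(n^{A+5})$.
\end{prop}

The exponent $A+5$ does not depend on $t$, $L$ or $q$.

\begin{proof}
We first consider parities on variables indexed by $[t]\times[n]$, where $T$ contains one variable from each row. Put $n'=tn+1$ and $N=n'(t+2)^{L-1}$.

A \emph{state} is a multiset of blocks, each of them one of $P_0,\dots,P_L$, with total length $N$. A state defines a source of samples as follows. One uniformly random permutation of the $N$ sites is fixed. For each sample, all blocks are drawn independently and concatenated, and the permutation is applied. A \emph{move} replaces $t+1$ copies of $P_{j-1}$ by one copy of $P_j$. It is allowed in any state containing at least $n'$ copies of $P_{j-1}$.

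\medskip\noindent\textbf{Claim 1.} \emph{For each move there is a transformation, taking time $O(N)$ per output sample, with the following effect. It maps uniform bits to the source of the state before the move, and parity samples to the source of the state after the move.}

\smallskip
Let $\Lambda_0,\dots,\Lambda_t$ and $b$ be those used to define $P_j$. Take $b$ input samples $(z^{(l)},y^{(l)})$. Form the labels $a_v=(z_v^{(l)})_{l\le b}$ and $a_0=(y^{(l)})_{l\le b}$. For each variable $v$ in row $i$, draw a block from $\Lambda_i(\cdot\mid a_v)$. Draw one more block from $\Lambda_0(\cdot\mid a_0)$. Add the remaining blocks of the state, and apply a uniformly random permutation that is fixed for the whole run.

On uniform input, the $n'$ blocks are independent copies of $P_{j-1}$. On parity input, $a_0=\sum_{v\in T}a_v+e$ with $e\sim\nu$. The blocks indexed by $\{0\}\cup T$ then form a copy of $P_j$, and the others are independent copies of $P_{j-1}$. Because of the permutation, the resulting source does not depend on $T$. This proves Claim 1.

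\medskip\noindent\textbf{Claim 2.} \emph{At most $2N$ moves and reversed moves lead from the state with $N$ copies of $P_0$ to the state with one copy of $P_L$ and $N-r_L$ copies of $P_0$.}

\smallskip
Let $m_j=n'(t+2)^{L-1-j}$ for $0\le j<L$, so that $m_0=N$. For $j=1,\dots,L-1$ in turn, make $m_j$ copies of $P_j$ from the $(t+2)m_j$ copies of $P_{j-1}$. This leaves $m_j\ge n'$ copies of $P_{j-1}$, so all these moves are allowed. There are now $n'$ copies of $P_{L-1}$, and one move creates $P_L$.

Next, for $j=L-1,\dots,1$ in turn, split every remaining block $P_j$. At that stage at least $n'$ copies of $P_{j-1}$ are present, so each split reverses an allowed move. Every move decreases the number of blocks and every split increases it, so each of the two phases has at most $N$ steps. This proves Claim 2.

\medskip
Choose one step of this path at random, apply its transformation, and run the test. Reverse the answer if the step is a split. The differences in acceptance probability telescope. Hence this procedure distinguishes parity samples from uniform bits with advantage at least $1/(4N)$, for every $T$.

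To decide whether $v\in T$, replace $z_v$ by a fresh random bit in every sample. The samples become uniform if $v\in T$, and keep their law otherwise. The two cases are told apart by $O(N^2\log n)$ runs, comparing with runs on uniform bits. Each run costs $O(N^{A+1})$, so $T$ is found in time $O(n^{A+4}\log n)$.

For a general parity, add dummy variables so that their total number is a multiple of $t$, and split them at random into $t$ equal rows. With probability at least $t!/t^t$, each row contains one element of $T$. We repeat a constant number of times and check each candidate on fresh samples.
\end{proof}

\subsection{From codewords to separated means}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
A learner for some $C$ is also a learner for every larger $C$, so we may assume $C\ge5$. Suppose that a learner runs in time $O(d^A)$. Composing it with Lemmas~\ref{lem:channel} and~\ref{lem:test} will give a test running in time $O(N^{A'})$, where $A'$ depends only on $A$. Choose $t$ from Assumption~\ref{ass:parity} for the exponent $A'+5$. Then choose $L\ge1$ with
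\[
\frac{\kappa}{3(t+1)\theta^L}\ge C^2 .
\]
Put $r=r_L$ and $H=\theta^Lr\ge1$. Given a large $k$, let $q=\lfloor k^{1/(2H)}\rfloor$, so that $\log k\le3H\log q$.

Apply Proposition~\ref{prop:code} with $j=L$ and $\sigma=1/2$. Part 3 gives $|\CC|\le q^{H+1/2}$. Discard the words with $\pi(x)<q^{-H-1}$, whose total mass is at most $q^{-1/2}$, and normalize. This gives weights $w_x\ge q^{-2H}\ge1/k$, at total variation distance at most $q^{-c}+q^{-1/2}$ from $P_L$.

Hide $P_L$ among $N$ sites, and apply Lemma~\ref{lem:channel} with $s^2=\log q$ at every site. For a fixed choice of the hidden sites, call the resulting distribution $D$. It lives in dimension $d=Nq$. Let $\mu_x\in\R^d$ equal $se_{x_i}$ at the $i$th hidden site and zero elsewhere, and let $M=\sum_xw_xN(\mu_x,I)$. Under both $D$ and $M$ the other sites are exactly Gaussian and independent of the hidden ones. Hence
\[
\tv(D,M)\le q^{-c}+q^{-1/2}+2rq^{-1/32}\le k^{-\delta}
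\]
for some $\delta>0$ independent of $k$ and $N$. By part 4 of the proposition, distinct means satisfy
\[
\|\mu_x-\mu_{x'}\|^2\ge2s^2\cdot\frac{\kappa r}{2(t+1)}\ge\frac{\kappa\log k}{3(t+1)\theta^L}\ge C^2\log k .
\]
Thus $M\in\MM_d(k,C\sqrt{\log k})$. All means have squared length $R^2=rs^2\ge C^2\log k$, so case 2 of Lemma~\ref{lem:test} applies.

The channel maps uniform symbols to $\gamma$. A $(k,C\sqrt{\log k},k^{-\delta})$-learner therefore distinguishes the hidden $P_L$ from uniform symbols with advantage at least $0.64$. Stopping the channel after a large multiple of its expected running time leaves advantage at least $1/2$. Proposition~\ref{prop:hide} now contradicts the choice of $t$.
\end{proof}

\section{Hardness from learning with errors}\label{sec:lwe}

In this section we prove Theorem~\ref{thm:lwe}. We use a single hidden relation. Its code has rate close to $1$, so we take $s$ close to the threshold $\sqrt{2\log q}$.

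Let $\ell$ be large, $r=\lceil\ell^{1/4}\rceil$, $n=\lceil p^{2\ell/r}\rceil$ and $V=[r]\times[n]$. The \emph{planted source} chooses once a random set $T\subset V$ with one site in each row. Each of its samples is a vector $u\in(\R/\Z)^V$ that is uniform subject to
\[
\sum_{v\in T}u_v=r\alpha\xi \bmod 1,
\]
with a fresh $\xi\sim N(0,1)$.

\begin{lem}\label{lem:lwe}
Suppose that a test distinguishes $J$ samples of the planted source from uniform vectors with advantage $1/2$. Then $\mathrm{LWE}_\ell$ can be solved with advantage $1/(5J)$, with additional time polynomial in $J$, $|V|$ and $\ell$.
\end{lem}

\begin{proof}
Fix uniform vectors $B_v\in\Z_p^\ell$. Consider $J$ vectors $(\ip{B_v}\zeta/p+\alpha\xi_v)_v$, each with a fresh secret and fresh noise. A test that distinguishes these from uniform vectors with advantage $a$ solves $\mathrm{LWE}_\ell$ with advantage $a/J$. To see this, put the challenge at a random place among the $J$ vectors. Generate the earlier vectors with known secrets and the later ones uniformly.

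We give two transformations of such inputs. For the first, choose $T$ and a site $*\in T$, and take an input indexed by $V\setminus\{*\}$. Put $u_*=-\sum_{v\in T\setminus\{*\}}u_v$, and define $B_*$ in the same way. For an LWE input, the noise of the extended vector has a covariance $\Gamma$ with
\[
\Gamma\preceq r\alpha^2I,\qquad\Gamma\mathbf 1_T=0 .
\]
Add independent Gaussian noise of covariance $r\alpha^2I-\Gamma$. Its sum over $T$ has variance $r^2\alpha^2$, so a uniform input becomes the planted source. An LWE input becomes
\begin{equation}\label{eq:lwe}
u_v=\ip{B_v}\zeta/p+\sqrt r\,\alpha\,\xi_v\qquad(v\in V),
\end{equation}
with independent standard Gaussians $\xi_v$, and with $(B_v)$ uniform subject to $\sum_{v\in T}B_v=0$.

The second transformation takes an input indexed by $V$ and adds noise of covariance $(r-1)\alpha^2I$. A uniform input stays uniform. An LWE input becomes \eqref{eq:lwe} with unconditioned $(B_v)$.

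Averaged over $T$, the conditioned law of $(B_v)$ has density
\[
p^\ell n^{-r}\sum_T\mathbf 1\Bigl[\sum_{v\in T}B_v=0\Bigr]
\]
relative to the uniform law. The events in this sum are pairwise independent, so the density has variance at most $p^\ell/n^r\le p^{-\ell}$. The two versions of \eqref{eq:lwe} are therefore within total variation distance $p^{-\ell/2}$, for any number of samples.

Apply one of the two transformations at random and run the test, reversing its answer for the first. This has advantage at least $(1/2-p^{-\ell/2})/2\ge1/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
Let $m=8r$, $b=\lceil r^2\log^3\ell\rceil$, $q=m^b$ and $k=q^{2r}$. From $b$ samples of a source, form at each site the symbol
\[
a_v=\bigl(\lfloor mu_v^{(l)}\rfloor\bigr)_{l\le b}\in\Z_m^b,
\]
and identify $\Z_m^b$ with $[q]$. Apply Lemma~\ref{lem:channel} with $w=b/(4r)$. Since $s^2\le2b\log m$, its error per site is $\exp(-\Omega(\log^2\ell))$. A uniform source becomes $\gamma$ in dimension $d=rnq$.

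For the planted source, fix $T$ and call the output distribution $D$. The symbols outside $T$ are uniform and independent of all the others. With probability $1-o(1)$, all $b$ values of $|r\alpha\xi|$ are at most $1/8$. In that case each coordinate of $\sum_{v\in T}a_v$ is congruent modulo $m$ to an integer in $(-2r,r]$. This allows fewer than $m/2$ residues, so $(a_v)_{v\in T}$ lies in a fixed set of at most $q^r2^{-b}$ words.

Discard the words of probability below $1/k$, whose total mass is at most $q^{-r}$. Define $M$ from the remaining words as in Section~\ref{sec:finish}. Then $M\in\MM_d(k,0)$ and $\tv(D,M)=o(1)$.

The means of $M$ have a common length $R$, with $R^2/2=r\log q-b/4$. Let $E$ be the union of the halfspaces $\{y:\ip y\mu\ge R^2-b/4\}$ over these means. Markov's inequality for $e^{\ip y\mu}$ and the Gaussian tail bound give
\[
\gamma(E)\le q^r2^{-b}e^{-R^2/2+b/4}=(\sqrt e/2)^b,\qquad
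M(E^c)\le e^{-b^2/(32R^2)}\le e^{-b/(64r\log m)} .
\]
Both tend to zero. By case 1 of Lemma~\ref{lem:test}, the learner gives a test as in Lemma~\ref{lem:lwe}. Finally, $\log d$ and $\log k$ are $O(\ell^{3/4}\log^4\ell)$, which gives the stated time and advantage.
\end{proof}

\section{Hidden basis recovery with added outliers}\label{sec:sq}

We now prove Theorem~\ref{thm:sq}. The low order moments of one component can be cancelled by a bounded function of $\ip{u_i}y$. Under $\gamma$ these $k$ corrections are independent and have mean zero. Their average is therefore of order $k^{-1/2}$ times their bound, and a small mass of outliers can carry it.

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $h_j$ be the orthonormal Hermite polynomials, and let
\[
G(z)=e^{Rz-R^2/2}=\sum_{j\ge0}\frac{R^j}{\sqrt{j!}}\,h_j(z).
\]
For a function $f$ on $\R$, write $\bar f(y)=\frac1k\sum_if(\ip{u_i}y)$. Then $M_U=\bar G\gamma$.

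\emph{The outliers.} Since $t\le R^2$, we have $\sum_{j\le t}R^{2j}/j!\le(eR^2/t)^t$. By Fact~\ref{fact:hyper}, every polynomial $f$ of degree at most $t$ satisfies
\[
|\E_\gamma f\,(G-1)|\le(eR^2/t)^{t/2}\,3^t\,\|f\|_1\le k^{\delta/2}\|f\|_1 .
\]
The Hahn--Banach theorem gives a function $\psi$ with $|\psi|\le k^{\delta/2}$ such that $g=G-1-\psi$ is orthogonal to all these polynomials. In particular $\E_\gamma\psi=0$.

Let $Q_U$ have density proportional to $(\epsilon-(1-\epsilon)\bar\psi)_+\,\gamma$. By Hoeffding's inequality, $\gamma(\bar\psi>\epsilon)\le e^{-k^\delta/2}$. The signed measure $(\epsilon-(1-\epsilon)\bar\psi)\gamma$ has total mass $\epsilon$, and its negative part has mass at most $\omega=k^{\delta/2}e^{-k^\delta/2}$. It is therefore within $2\omega$ of $\epsilon Q_U$ in $L^1$. Consequently
\begin{equation}\label{eq:approx}
\bigl\|D_U-(1+(1-\epsilon)\bar g)\gamma\bigr\|_{L^1}\le2\omega .
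\end{equation}

\emph{One query.} Fix a query $\phi$. Its Hermite coefficient tensors $\phi_j$ satisfy $\sum_j\|\phi_j\|^2\le1$, and $\E_\gamma[\phi(y)h_j(\ip uy)]=\ip{\phi_j}{u^{\otimes j}}$ for unit vectors $u$. Writing $\psi_j$ for the Hermite coefficients of $\psi$, we have
\[
X(u):=\E_\gamma[\phi(y)g(\ip uy)]=\sum_{j>t}\Bigl(\frac{R^j}{\sqrt{j!}}-\psi_j\Bigr)\ip{\phi_j}{u^{\otimes j}} .
\]
Let $u$ and $u'$ be independent uniform unit vectors, and let $m$ be an even integer in $[k^{1/8},2k^{1/8}]$. By the Cauchy--Schwarz inequality,
\[
\E\ip{\phi_j}{u^{\otimes j}}^m=\ip{\phi_j^{\otimes m}}{\E u^{\otimes jm}}\le\|\phi_j\|^m\lambda_j^m,
\qquad\lambda_j:=\bigl(\E\ip u{u'}^{jm}\bigr)^{1/(2m)} .
\]
The sequence $\lambda_j$ is nonincreasing, and $\lambda_j\le(jm/k)^{j/4}$ by Fact~\ref{fact:sphere}. We have $j!\ge j^{j/2}$, $R^4\le k^{1/2}$ and $2\le t\le\log k$. Minkowski's inequality now gives, for large $k$,
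\[
\|X\|_{L^m}\le\sum_{j>t}\Bigl(\frac{R^4m}k\Bigr)^{j/4}+k^{\delta/2}\lambda_{t+1}
\le2k^{-(t+1)/12}+k^{1/4-(t+1)/5}\le3k^{-(t+1)/12}.
\]
For a uniformly random basis $U$, the same bound holds for $\frac1k\sum_iX(u_i)$. By Markov's inequality and \eqref{eq:approx},
\begin{equation}\label{eq:query}
|\E_{D_U}\phi-\E_\gamma\phi|\le6k^{-(t+1)/12}+2\omega\le k^{-t/12}
\end{equation}
except with probability $2^{-m}$.

\emph{The algorithm.} Run the algorithm, answering each query $\phi$ by $\E_\gamma\phi$. Its queries and its output are then independent of $U$. Append one more query, the indicator of the set $S$ from case 2 of Lemma~\ref{lem:test}. With probability at least $0.8$ over $U$, \eqref{eq:query} holds for all these queries. In that event all the answers were valid and $D_U(S)-\gamma(S)<0.008$, so the output is not successful. Hence for some $U$ the algorithm succeeds with probability at most $0.2$.
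\end{proof}

\appendix
\section{Miscellany}

We record three standard facts.

\begin{fact}[Leftover hashing]\label{fact:hash}
Let $P$ be a distribution on a finite set, and let $f$ be a uniformly random function from that set to $\F_2^b$. The expected total variation distance from the law of $f(x)$, for $x\sim P$, to the uniform law is at most $\frac12(2^b\max_xP(x))^{1/2}$.
\end{fact}

Indeed, each $P(f^{-1}(a))$ has mean $2^{-b}$ and variance at most $2^{-b}\max_xP(x)$.

\begin{fact}\label{fact:hyper}
A polynomial $f$ of degree at most $t$ satisfies $\|f\|_2\le3^t\|f\|_1$ under $\gamma$.
\end{fact}

This follows from the hypercontractive bound $\|f\|_4\le3^{t/2}\|f\|_2$ \cite{OD} and from H\"older's inequality $\|f\|_2^2\le\|f\|_1^{2/3}\|f\|_4^{4/3}$.

\begin{fact}\label{fact:sphere}
For independent uniform unit vectors $u,u'\in\R^k$ and even $n$,
\[
\E\ip u{u'}^n=\frac{1\cdot3\cdots(n-1)}{k(k+2)\cdots(k+n-2)}\le(n/k)^{n/2}.
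\]
\end{fact}

\end{document}
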